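\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[small]{caption}
\usepackage{cite}
\usepackage{enumitem}
\usepackage{framed}
\usepackage[hidelinks]{hyperref}

\newcommand{\CE}{\mathcal{C}_{\mathsf{edge}}}
\newcommand{\CV}{\mathcal{C}_{\mathsf{node}}}
\newcommand{\CH}{\mathcal{C}_{\mathsf{start}}}
\newcommand{\CT}{\mathcal{C}_{\mathsf{end}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LCL}{\mathsf{LCL}}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\tLCL}{\texorpdfstring{$\LCL$}{LCL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{flushleft}
{\huge\bfseries A short proof of the classification of locally checkable
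problems on unlabeled paths and cycles\par}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.}
A \emph{locally checkable} problem on paths or cycles without input labels can
be described by a finite automaton. Chang, Studen\'y, and Suomela showed that a
few properties of this automaton determine whether the solvable instances need
$O(1)$, $\Theta(\log^* n)$, or $\Theta(n)$ rounds in the deterministic $\LOCAL$
model, in both directed and undirected graphs. The same properties govern the
numbers of solvable and unsolvable instances, except for one case on paths that
is $\NP$-complete.

In this work we give a short, self-contained proof of their entire
classification. All round lower bounds are read off from one map, which sends a
window of identifiers to the state that the algorithm outputs in its middle. The
fast algorithms share one procedure for filling gaps. The most delicate case,
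constant time in undirected graphs, previously used an iterative orientation
algorithm; we replace it with a single rule that asks whether the largest
identifier of a subpath is at its end.

\section{Introduction}

In this work we revisit the classification of locally checkable problems on
unlabeled paths and cycles, due to Chang, Studen\'y, and Suomela~\cite{CSS}. Our
aim is a \emph{simple} proof of their theorem, with no black boxes from
distributed computing or automata theory.

\paragraph{Background: local constraints and local algorithms.}

A \emph{locally checkable labeling} ($\LCL$) problem~\cite{NS} asks for a
labeling of a graph, with finitely many labels, that satisfies a constraint
around each node. Proper $3$-coloring and maximal matching are examples. In the
$\LOCAL$ model~\cite{Linial}, the nodes have distinct identifiers, and after $T$
rounds each node chooses its output from what it sees within distance $T$. The
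\emph{round complexity} of a problem is the least $T$ that suffices, as a
function of the number $n$ of nodes. As in~\cite{CSS}, we work with
deterministic algorithms.

\paragraph{Prior work: the classification on paths and cycles.}

Brandt et al.~\cite{Grids} treated directed cycles. They represented solutions
as closed walks in a finite digraph, and showed that the round complexity
depends on whether this digraph has a \emph{loop} or a \emph{flexible state}, that
is, a state with closed walks of all large lengths. Chang, Studen\'y, and
Suomela~\cite{CSS} viewed the digraph as a unary automaton and extended the
picture to paths, to undirected graphs, and to the existence of solutions. Their
result is shown in Table~\ref{tab:main}. With input labels, the round complexity
is still decidable, but the question is $\mathsf{PSPACE}$-hard~\cite{Decidable}.

Most of the difficulty is in undirected graphs, where distant nodes cannot
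quickly agree on a direction. The later treatments that we know of either
quote~\cite{CSS} for this case~\cite{Mending,Regular} or work with directed
graphs~\cite{GR,Opt}.

\begin{table}[t]
\centering\small
\newcommand{\cst}{$O(1)$}
\newcommand{\lst}{$\Theta(\log^* n)$}
\newcommand{\lin}{$\Theta(n)$}
\newcommand{\many}{$\infty$}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}ccllccccll@{}}
\toprule
& & \multicolumn{2}{c}{Strongest property present}
& \multicolumn{2}{c}{Solvable} & \multicolumn{2}{c}{Unsolvable}
& \multicolumn{2}{c}{Round complexity}\\
\cmidrule(lr){3-4}\cmidrule(lr){5-6}\cmidrule(lr){7-8}\cmidrule(l){9-10}
Type & Symmetric & Def.~\ref{def:plain} & Def.~\ref{def:mirror}
& cycles & paths & cycles & paths & directed & undirected\\
\midrule
A & yes & loop       & m.f.\ loop  & \many & \many & 0     & fin.  & \cst & \cst\\
B & yes & loop       & m.f.\ state & \many & \many & 0     & fin.  & \cst & \lst\\
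C & yes & loop       & none        & \many & \many & 0     & fin.  & \cst & \lin\\
D & no  & loop       & ---         & \many & \many & 0     & fin.  & \cst & ---\\
\addlinespace
E & yes & flexible   & m.f.\ state & \many & \many & fin.  & fin.  & \lst & \lst\\
F & yes & flexible   & none        & \many & \many & fin.  & fin.  & \lst & \lin\\
G & no  & flexible   & ---         & \many & \many & fin.  & fin.  & \lst & ---\\
\addlinespace
H & yes & repeatable & none        & \many & \many & \many & ?     & \lin & \lin\\
I & no  & repeatable & ---         & \many & \many & \many & ?     & \lin & ---\\
\addlinespace
J & yes & none       & none        & 0     & fin.  & \many & \many & \cst & \cst\\
K & no  & none       & ---         & 0     & fin.  & \many & \many & \cst & ---\\
\bottomrule
\end{tabular}
\caption{The classification of~\cite{CSS}. Here ``m.f.'' stands for
mirror-flexible, ``fin.'' for finitely many (possibly none), ``?'' for
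$\NP$-complete to decide, and a dash for undefined. Round complexities are
deterministic and refer to solvable instances. They apply to both cycles and
paths, except that types J and K have no solvable cycles.}
\label{tab:main}
\end{table}

\paragraph{Algorithms as maps from windows to states.}

Away from the endpoints, the output of a fast algorithm on an edge depends only
on a window of identifiers around the edge. So the algorithm maps windows to
states of the automaton, and sliding the window by one position makes a
transition. We can slide any window to any other through an arbitrarily long
periodic filler of unused identifiers.
\begin{framed}
\noindent Any two states in the image of this map are joined by walks of all
large lengths. In undirected graphs, the image is also closed under mirroring.
\end{framed}
\noindent This gives every $\Omega(n)$ bound in the table. Linial's counting
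argument, applied to the same map, gives every $\Omega(\log^* n)$ bound.

\paragraph{Directions from large identifiers.}

For constant-time algorithms in undirected graphs, we do not orient all edges.
It is enough to orient some edge in every long subpath, so that nearby oriented
edges agree. For a suitable constant $L$, one rule does this.
\begin{framed}
\noindent Whenever $v_0$ has the largest identifier on a subpath
$(v_0,\dotsc,v_{3L})$, direct the edge $\{v_L,v_{L+1}\}$ from $v_L$ to
$v_{L+1}$.
\end{framed}
\noindent If two nearby edges disagreed, each of the two subpaths would contain
the first node of the other, and each of these nodes would have a larger
identifier than the other.

\paragraph{Contributions.}

We prove all of Table~\ref{tab:main}, the polynomial-time computability of the
type, and the $\NP$-completeness of both entries marked ``?''
(Theorem~\ref{thm:main}). As in~\cite{CSS}, problems are given in the
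node-edge-checkable form of Section~\ref{sec:prelim}. The only results we use
without proof are that $3$-SAT is $\NP$-hard and that the $i$th prime is
polynomially bounded in $i$. Both are needed only for the $\NP$-hardness.

\paragraph{Comparison with prior work.}

The lower bounds in~\cite{CSS} take five theorems and two lemmas. They use two
arguments that rearrange the instance, two reductions to edge coloring, and
Linial's theorem. Here they follow from Lemmas~\ref{lem:good}
and~\ref{lem:linial}, with no separate argument for paths or undirected graphs.
The constant-time algorithm in~\cite{CSS} calls an orientation algorithm of
Chang and Pettie~\cite{CP}, which repeatedly merges and reorients short runs of
edges; Lemma~\ref{lem:peak} replaces it. Finally, one pigeonhole argument
(Lemma~\ref{lem:period}) replaces the use of greatest common divisors, Frobenius
numbers, and the Chrobak normal form.

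Many of our ingredients are known. The definitions come from~\cite{Grids,CSS}, as
does the idea of filling gaps between anchors. The map from windows to states is
Linial's neighborhood graph viewpoint~\cite{Linial}, and running an algorithm
with identifiers that are only locally distinct is familiar from speedup
theorems~\cite{CKP,Grids}. Windows whose extreme value is at one end are known in
sequence analysis as \emph{closed syncmers}, and Edgar~\cite{Edgar} observed that
they occur with bounded gaps. We are not aware of an earlier use of them for
agreeing on a direction. Lemmas~\ref{lem:period}, \ref{lem:linial},
and~\ref{lem:sparse} and Theorem~\ref{thm:np} adapt classical arguments, which we
credit where they appear.

\paragraph{Organization.}

Section~\ref{sec:prelim} fixes the formalism, and Section~\ref{sec:class} states
the classification. Section~\ref{sec:efficient} deals with the cost of computing
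it, and Section~\ref{sec:correct} proves the entries of the table. We close with
some remarks in Section~\ref{sec:discussion}.

\section{Representing \tLCL{}s as automata}\label{sec:prelim}

An \emph{instance} is a cycle, or a path with at least one edge. It is either
undirected or \emph{directed}, meaning that all edges point the same way along
it. Its \emph{length} is its number of edges. Distances between edges are
measured in the line graph, so adjacent edges are at distance $1$. A \emph{port}
is a pair of a node and an incident edge.

\subsection{Node-edge-checkable problems}

\begin{definition}[$\LCL$ problem]\label{def:lcl}
A problem $\Pi=(\Gamma,\CE,\CV,\CH,\CT)$ is given by a finite label set $\Gamma$,
relations $\CE,\CV\subseteq\Gamma^2$, and sets $\CH,\CT\subseteq\Gamma$. It is
\emph{symmetric} if both relations are symmetric and $\CH=\CT$.

A \emph{solution} labels the ports with elements of $\Gamma$ so that, reading
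along the instance, we see a pair from $\CE$ on each edge and a pair from $\CV$
at each node of degree $2$. On a path, the first label must also be in $\CH$ and
the last in $\CT$.
\end{definition}

A directed instance is read in its own direction. Undirected instances are
considered only for symmetric problems, and may be read in either direction.

Nodes know $n$ and have distinct identifiers from $\{1,\dotsc,n^\alpha\}$, for a
constant $\alpha\ge1$. A \emph{$T$-round algorithm} determines the labels of the
ports of each node from its radius-$T$ neighborhood. It must produce a solution
on every solvable instance, for every assignment of identifiers.

\subsection{The automaton of a problem}

The automaton $\M$ of $\Pi$ has the pairs $ab\in\CE$ as its states, with a
transition $ab\to cd$ if $bc\in\CV$. The state $ab$ is \emph{starting} if
$a\in\CH$ and \emph{accepting} if $b\in\CT$. We write $x\leadsto y$ for a walk from
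$x$ to $y$; its length is its number of transitions. \emph{Closed walks} have
positive length, and \emph{accepting walks} lead from a starting state to an
accepting state. Reading a labeling edge by edge, we get the following
correspondence.
\begin{framed}
\noindent Solutions on a cycle of length $m$ are closed walks of length $m$.\\
Solutions on a path of length $m$ are accepting walks of length $m-1$.
\end{framed}

\emph{When the instances are paths, we delete from $\M$ all states that lie on no
accepting walk}, as in~\cite{CSS}. This takes polynomial time and loses no
solutions. A problem may therefore have different types on cycles and on paths.
Let $Q$ be the resulting set of states and $s=|Q|$. If $s=0$, nothing is
solvable and the claims for types J and K hold trivially, so we assume $s\ge1$.

The \emph{mirror} of $q=ab$ is $\bar q=ba$. For a symmetric problem, mirroring
reverses transitions and exchanges starting and accepting states. In particular,
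it maps $Q$ to itself.

\section{Classification of \tLCL{} problems on cycles and paths}\label{sec:class}

\begin{definition}[\cite{Grids,CSS}]\label{def:plain}
A state $q$ is \emph{repeatable} if it lies on a closed walk, \emph{flexible} if
there are walks $q\leadsto q$ of all sufficiently large lengths, and a
\emph{loop} if $q\to q$.
\end{definition}

\begin{definition}[\cite{CSS}]\label{def:mirror}
For a symmetric problem, a state $q$ is \emph{mirror-flexible} if for all
$x,y\in\{q,\bar q\}$ there are walks $x\leadsto y$ of all sufficiently large
lengths. If $q$ is also a loop, it is a \emph{mirror-flexible loop}.
\end{definition}

Loops and mirror-flexible states are flexible, and flexible states are
repeatable. Hence exactly one row of Table~\ref{tab:main} applies to $\M$; this
is the \emph{type} of $\Pi$.

\subsection{Flexibility and periodicity}

Throughout, let
\[
L=2s^2 \qquad\text{and}\qquad P=s!\,.
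\]
We need one fact about walks. It is a weak form of classical results on powers
of nonnegative matrices and on unary automata~\cite{Schwarz,Chrobak,To,Sawa}.

\begin{lemma}\label{lem:period}
Let $k,\ell\ge L$ and $k\equiv\ell\pmod P$. If there is a walk $x\leadsto y$ of
length $\ell$, then there is one of length $k$.
\end{lemma}
\begin{proof}
Some state $z$ occurs twice among the first $s+1$ states of the walk. So the
walk reaches $z$ in fewer than $s$ steps, and $z$ lies on a closed walk of length
$c\le s$. If the remaining part $z\leadsto y$ has length at least $sc$, it visits
some state at two times that are congruent modulo $c$, and we cut out the steps
between them. Repeating this gives a walk $x\leadsto z\leadsto y$ whose length is
less than $s+sc\le L$ and congruent to $\ell$ modulo $c$. As $c$ divides $P$, we
reach length $k$ by inserting copies of the closed walk at $z$.
\end{proof}

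\begin{corollary}\label{cor:period}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item Let $X,Y\subseteq Q$. If there are walks from $X$ to $Y$ of all
sufficiently large lengths, then there are such walks of every length $k\ge L$.
\item A state on a closed walk of length $\ell\equiv1\pmod P$ is flexible.
\item For $m>L$, the solvability of the instance of length $m$ depends only on
$m\bmod P$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply the lemma to a walk of length $k+jP$ with $j$ large. For (b), let
$k\ge L$, traverse the closed walk $k$ times, and apply the lemma, using
$k\ell\equiv k\pmod P$. Part (c) is the lemma for closed walks of length $m$ or
accepting walks of length $m-1$.
\end{proof}

\subsection{Results}

\begin{theorem}[Chang, Studen\'y, and Suomela~\cite{CSS}]\label{thm:main}
Let $\Pi$ be a problem as in Definition~\ref{def:lcl}, on cycles or on paths.
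\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item The numbers of solvable and unsolvable instances, and the deterministic
round complexity on solvable instances, are as shown in Table~\ref{tab:main}.
\item The type of $\Pi$ is computable in polynomial time. If the solvable
instances or the unsolvable instances are finite in number, they can be listed
in polynomial time.
\item For each of the types H and I, it is $\NP$-complete to decide whether some
path is unsolvable, and also whether infinitely many paths are unsolvable.
\end{enumerate}
\end{theorem}

We prove (b) and (c) in Section~\ref{sec:efficient}, and (a) in
Section~\ref{sec:correct}.

\subsection{Key building blocks}\label{sec:blocks}

\paragraph{One notion for all settings.}

For directed instances, call a state \emph{good} if it is flexible. For
undirected instances, call it \emph{good} if it is mirror-flexible. Since loops
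are flexible, the last two columns of the table say exactly the following for
types A--I.
\begin{framed}
\centering
\begin{tabular}{lcl}
a good loop & $\implies$ & $O(1)$ rounds\\
a good state, but no good loop & $\implies$ & $\Theta(\log^* n)$ rounds\\
no good state & $\implies$ & $\Theta(n)$ rounds
\end{tabular}
\end{framed}

\paragraph{One structure for the fast algorithms.}

We use the following in place of the two canonical problems of~\cite{CSS},
distance-$k$ anchoring and distance-$k$ orientation.

\begin{definition}\label{def:anchoring}
Consider an instance of length at least $12L$. An \emph{oriented anchoring} is a
set of edges, called \emph{anchors}, each with one direction (the given one, if
the instance is directed), such that
\begin{enumerate}[label=(\roman*),noitemsep]
\item every subpath of length $6L$ contains an anchor, and
\item any two anchors at distance less than $L$ point the same way along the
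instance.
\end{enumerate}
It is \emph{sparse} if no two anchors are at distance less than $L$.
\end{definition}

\section{Efficient computation of the classification}\label{sec:efficient}

Let $W$ be the Boolean transition matrix of $\M$. The power $W^k$ records which
pairs of states are joined by a walk of length $k$. By repeated squaring, it can
be computed in time polynomial in $s$ and $\log k$. In particular, we can test
the solvability of an instance whose length is given in binary. Note that $P$ has
polynomially many bits.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Symmetry and loops are found by inspection, and repeatable states by
reachability. By Corollary~\ref{cor:period}(a) and (b), the flexible states are
exactly those with a nonzero diagonal entry in $W^{LP+1}$. A state $q$ is
mirror-flexible if and only if it is flexible and $q$ and $\bar q$ can reach each
other, since then all four kinds of walks can be routed through $q$ and
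lengthened there. This determines the type.

If the solvable or the unsolvable instances are finite in number, then they all
have length at most $L$, by Corollary~\ref{cor:period}(c). We test each such
length.
\end{proof}

The next theorem gives Theorem~\ref{thm:main}(c). The encoding by primes is due
to Stockmeyer and Meyer~\cite{SM}; we check that it can produce each of the two
types.

\begin{theorem}\label{thm:np}
Deciding whether some path is unsolvable, and deciding whether infinitely many
are, both belong to $\NP$. For each of the types H and I, it is $\NP$-hard to
distinguish infinitely many unsolvable paths from none.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:period}(c), we can use as a certificate an unsolvable
length $m\le L+P$ for the first question, and an unsolvable length with
$L<m\le L+P$ for the second.

For hardness, take a nonempty $3$-SAT formula with three distinct variables in
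each clause. An integer $m\ge1$ encodes the assignment in which variable $i$ is
true if and only if the $i$th prime divides $m$. Every assignment has infinitely
many encodings. Whether $m$ falsifies clause $j$ depends only on $m \bmod d_j$,
where $d_j$ is the product of the three primes of the clause. Take labels $r_j^+$
and $r_j^-$ for each clause $j$ and each residue $r$ modulo $d_j$, and let
\begin{align*}
\CE&=\bigl\{\bigl(r_j^+,(r+1)_j^-\bigr)\bigr\}, &
\CH&=\{0_j^+\},\\
\CV&=\bigl\{\bigl(r_j^-,r_j^+\bigr)\bigr\}, &
\CT&=\{r_j^- : r\text{ falsifies clause }j\},
\end{align*}
with $j$ and $r$ ranging over all their values. This problem is not symmetric,
and it can be built in polynomial time. Its automaton is a disjoint union of
directed cycles of lengths $d_j>1$, each with a starting and an accepting state,
so its type is I. The path of length $m$ is solvable if and only if $m$ falsifies
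some clause. Hence infinitely many paths are unsolvable if the formula is
satisfiable, and none otherwise.

For type H, add the reverse of every pair to $\CE$ and to $\CV$, and replace both
$\CH$ and $\CT$ by their union. Every allowed pair has opposite signs, so the new
automaton is the disjoint union of the old one and its mirror image. It has
type H, and the same lengths are solvable.
\end{proof}

\section{Correctness of the classification}\label{sec:correct}

We prove Theorem~\ref{thm:main}(a), first the round complexities and then the
numbers of instances. Fix one of the four settings: cycles or paths, directed or
undirected.

\subsection{Round complexity lower bounds}

Suppose that the $n$-node instance is solvable and that an algorithm solves it in
$T\ge1$ rounds. Let $t=2T+2$, and assume for the next two lemmas that
\[
n\ge 3t+1=6T+7.
\]

A \emph{window} is a sequence $x$ of $t$ distinct identifiers from
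$\{1,\dotsc,n\}$. Place $x$ on $t$ consecutive nodes of degree $2$, following the
direction of the instance if it has one, and give the remaining identifiers to
the other nodes. Let $f(x)$ be the pair that the algorithm writes on the middle
edge of the window, read in the order of $x$. The two ends of this edge see only
nodes of the window, so $f(x)$ depends on $x$ alone. It occurs in a solution, so
$f(x)\in Q$.

As $n\ge t+3$, any $t+1$ distinct identifiers fit on consecutive nodes of degree
$2$. The output is a solution, so
\begin{equation}\label{eq:shift}
f(x_1,\dotsc,x_t)\to f(x_2,\dotsc,x_{t+1})
\qquad\text{whenever $x_1,\dotsc,x_{t+1}$ are distinct.}
\end{equation}
In the undirected case, reading the same placement backwards also gives
\begin{equation}\label{eq:mirror}
f(x_t,\dotsc,x_1)=\overline{f(x_1,\dotsc,x_t)}.
\end{equation}

\begin{lemma}\label{lem:good}
Every state in the image of $f$ is good.
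\end{lemma}
\begin{proof}
Let $x$ and $y$ be any windows, possibly with identifiers in common. Choose $t+1$
identifiers that occur in neither. For any $j\ge t$, list these identifiers
cyclically to get a sequence $z$ of $j$ terms. Any $t+1$ consecutive terms of the
concatenation $xzy$ are distinct, since they cannot meet both $x$ and $y$.
By~\eqref{eq:shift}, sliding a window along $xzy$ gives a walk
$f(x)\leadsto f(y)$ of length $t+j$. (The sequence $xzy$ need not be an instance:
we apply~\eqref{eq:shift} to each step separately.)

Thus any two states in the image, equal or not, are joined by walks of every
length at least $2t$. In the undirected case the image is also closed under
mirroring, by~\eqref{eq:mirror}.
\end{proof}

The next lemma is Linial's argument~\cite{Linial}, in the form given by
Laurinharju and Suomela~\cite{LS}.

\begin{lemma}\label{lem:linial}
If the image of $f$ contains no loop, then $\log^* n\le t-1+\log^* s$.
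\end{lemma}
\begin{proof}
Consider increasing sequences only. Let $f_t=f$, and for $j=t,\dotsc,2$ let
\[
f_{j-1}(x_1,\dotsc,x_{j-1})=\{f_j(x_1,\dotsc,x_{j-1},y) : x_{j-1}<y\le n\}.
\]
We claim that $f_j(x_1,\dotsc,x_j)\ne f_j(x_2,\dotsc,x_{j+1})$ whenever
$x_1<\dotsb<x_{j+1}$. For $j=t$, equality would give a loop,
by~\eqref{eq:shift}. If the claim holds for some $j\ge2$, then
$f_j(x_1,\dotsc,x_j)$ belongs to $f_{j-1}(x_1,\dotsc,x_{j-1})$ but not to
$f_{j-1}(x_2,\dotsc,x_j)$, so the claim holds for $j-1$.

The case $j=1$ says that $f_1$ takes $n$ different values. But $f_t$ takes at
most $s$ values, and if $f_j$ takes at most $a$ values, then $f_{j-1}$ takes at
most $2^a$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that an algorithm solves a solvable $n$-node instance in $T\ge1$ rounds,
for all assignments of identifiers. If $\M$ has no good state, then $T>(n-7)/6$.
If $\M$ has no good loop, then $T>(n-7)/6$ or $T\ge(\log^* n-\log^* s-1)/2$.
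\end{theorem}
\begin{proof}
If $T\le(n-7)/6$, then $f$ is defined and its values are good states, by
Lemma~\ref{lem:good}. If $\M$ has no good loop, then none of these values is a
loop, and Lemma~\ref{lem:linial} applies.
\end{proof}

\subsection{Round complexity upper bounds}

An instance of length $m$ can be solved by brute force in $m$ rounds, if it is
solvable: every node learns the whole instance, and all nodes pick the same
solution by a fixed rule. So in the next three lemmas we assume that the length
is at least $12L$.

\begin{lemma}\label{lem:peak}
An oriented anchoring can be found in $O(L)$ rounds.
\end{lemma}
\begin{proof}
In a directed instance, take all edges. In an undirected instance, call a subpath
$(v_0,\dotsc,v_{3L})$ \emph{peaked} if $v_0$ has the largest identifier on it. For
each peaked subpath, take $(v_L,v_{L+1})$ as a directed anchor. This needs
$O(L)$ rounds.

In a subpath of length $6L$, the node with the largest identifier has at least
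$3L$ edges on one side, so it starts a peaked subpath within it. This proves (i).

For (ii), suppose that peaked subpaths $(v_0,\dotsc,v_{3L})$ and
$(u_0,\dotsc,u_{3L})$ give opposite anchors at distance less than $L$. Then
$(u_L,u_{L+1})=(v_{j+1},v_j)$ for some $0<j<2L$. Let $p=L+j+1$, so that
$0<p\le3L$. As all degrees are at most $2$, the subpaths overlap as follows, with
equal nodes in each column:
\[
\begin{array}{cccccc}
v_0 & \cdots & v_j     & v_{j+1} & \cdots & v_p\\
u_p & \cdots & u_{L+1} & u_L     & \cdots & u_0
\end{array}
\]
The first row shows that $v_0$ has a larger identifier than $u_0$, and the second
row shows the opposite, a contradiction. The case $j=L$ also shows that no edge
receives both directions.
\end{proof}

For sparse anchorings we use the standard color reduction of Cole and
Vishkin~\cite{CV}, as extended to bounded degrees by Goldberg, Plotkin, and
Shannon~\cite{GPS}.

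\begin{lemma}\label{lem:sparse}
For fixed $L$, a sparse oriented anchoring can be found in $O(\log^* n)$ rounds.
\end{lemma}
\begin{proof}
Call two distinct edges \emph{neighbors} if their distance is less than $L$. Each
edge has fewer than $2L$ neighbors. Any maximal set of edges with no two
neighbors is a sparse oriented anchoring, once we give each anchor its input
direction or, if there is none, direct it towards the larger identifier.

To find such a set, color each edge with the sorted pair of its identifiers,
written with $b=O(\log n)$ bits. In one step, each edge $e$ finds, for each
neighbor, the first position $i$ where their colors differ, and forms the pair
$(i,\text{bit $i$ of the color of $e$})$. The set of these pairs is the new color
of $e$. Neighbors keep different colors, since the pair that $e$ forms for $e'$
cannot be in the set of $e'$. The step takes $O(L)$ rounds and replaces $b$ by
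$O(L\log b)$. So after $O(\log^* n)$ steps the number of possible colors depends
only on $L$. Now go through the colors in order, and select each edge of the
current color that has no selected neighbor.
\end{proof}

\begin{lemma}\label{lem:fill}
Suppose that we are given a good state $q$ and an oriented anchoring. If $q$ is a
loop or the anchoring is sparse, then $\Pi$ can be solved in $O(L)$ further
rounds.
\end{lemma}
\begin{proof}
Let $R=\{q\}$ in the directed case and $R=\{q,\bar q\}$ in the undirected case.
By Corollary~\ref{cor:period}(a), for all $x,y\in R$ and $k\ge L$ there is a walk
$x\leadsto y$ of length $k$. On paths, each $x\in R$ is flexible and lies on an
accepting walk. So the same corollary gives walks of every length $k\ge L$ from a
starting state to $x$, and from $x$ to an accepting state.

On a path, discard the anchors among the first $L$ and the last $L$ edges. By (i)
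an anchor remains, and a cycle has at least two anchors. Write $q$ on each
anchor, in the direction of the anchor. Removing the anchors splits the instance
into subpaths, possibly single nodes, which we call \emph{gaps}. By (i), each gap
has $O(L)$ nodes, so it can choose its labels in $O(L)$ rounds. It fixes a reading
direction, using identifiers if the instance is undirected. The anchors next to it
then read as states of $R$, and it is labeled along a walk as follows.
\begin{itemize}
\item A gap with $k$ nodes between anchors that read $x$ and $y$ needs a walk
$x\leadsto y$ of length $k$. This exists if $k\ge L$. If $k<L$, the anchoring is
not sparse, so $q$ is a loop and hence so is every state of $R$. By (ii) we have
$x=y$, and we repeat this loop.
\item A gap at an end of a path has $k\ge L$ edges. If its anchor reads $x$, it
needs a walk of length $k$ from a starting state to $x$, or from $x$ to an
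accepting state. Both exist.
\end{itemize}
Every edge now carries a state. Every node lies in exactly one gap, and the walk
of that gap satisfies the constraint at the node. In the undirected case the
constraints are symmetric, so the gaps need not agree on their reading directions.
\end{proof}

\begin{theorem}\label{thm:upper}
The solvable instances of $\Pi$ can be solved in $O(n)$ rounds. If $\M$ has a good
state, $O(\log^* n)$ rounds suffice. If $\M$ has a good loop, or has no repeatable
state, $O(1)$ rounds suffice.
\end{theorem}
\begin{proof}
The first bound is brute force. With a good state, use Lemmas~\ref{lem:sparse}
and~\ref{lem:fill}; with a good loop, use Lemmas~\ref{lem:peak}
and~\ref{lem:fill}. With no repeatable state, no walk repeats a state. Then the
solvable instances are paths of length at most $s$, and brute force takes
constant time.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove the three implications of
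Section~\ref{sec:blocks} and the bounds for types J and K. This gives the last two
columns of Table~\ref{tab:main}.

\subsection{Solvability}

\begin{theorem}\label{thm:solv}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item With a repeatable state (types A--I), infinitely many instances are
solvable.
\item With a flexible state (types A--G), all but finitely many instances are
solvable.
\item With a loop (types A--D), all cycles are solvable.
\item With no flexible state (types H--K), infinitely many cycles are unsolvable.
\item With no repeatable state (types J and K), no cycle and only finitely many
paths are solvable.
\end{enumerate}
\end{theorem}
\begin{proof}
In (a), (b), and (c), the state lies on closed walks of infinitely many lengths,
of all large lengths, and of all positive lengths, respectively. This settles
cycles. For paths, insert these closed walks into a fixed accepting walk through
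the state. In (d), every cycle whose length is congruent to $1$ modulo $P$ is
unsolvable, by Corollary~\ref{cor:period}(b). Part (e) was shown in the proof of
Theorem~\ref{thm:upper}.
\end{proof}

This gives the remaining entries of Table~\ref{tab:main} and completes the proof
of Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}

We have seen that the lack of a given direction adds little to the proof. The
lower bounds need only the identity~\eqref{eq:mirror}, and the upper bounds need
only one further algorithm, the rule of Lemma~\ref{lem:peak}. The bounds are also
explicit. The constant-time algorithms take $O(s^2)$ rounds for an automaton with
$s$ states. The lower bounds hold for each solvable size $n$ separately, even if
the identifiers are $1,\dotsc,n$.

The paper~\cite{CSS} also converts other descriptions of $\LCL$ problems to
node-edge-checkable form, and transfers the classification on directed paths to
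edge-checkable problems on rooted trees. These reductions are separate from the
classification, and we have not revisited them.

\end{document}
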